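# Sharp Exponential Limits on Expansion-Based Bounds for a Singularly Perturbed Linear-Quadratic Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howe and Parpas use the boundary layer expansion of order $N$ to bound the value of an unconstrained, singularly perturbed, linear-quadratic problem from above and below, with a gap of order $\epsilon^{N+1}$. We ask how small the gap can be made when $\epsilon$ is given and $N$ is free. Suppose that the coefficients do not depend on $\epsilon$ and are holomorphic within distance $r$ of the time interval $[0,1]$. Suppose also that the eigenvalues of the fast Hamiltonian matrix there stay at distance at least $\lambda$ from the imaginary axis. In every dimension, the best $N$ then gives a gap of at most $\exp(-(2\lambda\min\{r,1\}-o(1))/\epsilon)$, and this exponent is sharp for the class. Refitting the boundary conditions at the given $\epsilon$ raises the exponent to $2\lambda r$. No resummation goes further. We construct a two-state problem for which, along a sequence $\epsilon\to0$, no limit of linear combinations of the terms of the expansion has a larger exponent, even after $o(1/\epsilon)$ further integrations of the full dynamics. If the coefficients are merely smooth, such combinations guarantee no rate beyond $O(\epsilon^p)$ for every $p$.

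## I. Introduction

In a singularly perturbed optimal control (SPOC) problem, a small parameter $\epsilon$ multiplies the derivatives of some of the states. The problem is stiff, and its optimal control is usually replaced by a truncated expansion $u^N$ made of an outer part and two boundary layers [2]. For the unconstrained linear-quadratic problem, Howe and Parpas [1] turned this approximation into a certificate. They integrate the state equation with the control $u^N$ and feed the result into a dual problem. This gives bounds $L(u^N)\le V(\epsilon)\le U(u^N)$ on the optimal value, valid for every $\epsilon$, whose gap satisfies
$$\Delta(u^N)=U(u^N)-L(u^N)=O(\epsilon^{N+1})\quad\text{as }\epsilon\to0. \tag{1}$$
It is in this sense that the bounds are arbitrarily tight.

The aircraft and network models that motivate [1] come with a fixed value of $\epsilon$. What matters for them is the smallest gap available as $N$ varies. Estimate (1) is silent on this, because its constant depends on $N$.

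We answer the question for the class $\mathcal A(\lambda,r)$, defined in Section II, of problems with $\epsilon$-independent analytic coefficients. Here $r$ is the width of the complex neighbourhood and $\lambda$ is the spectral gap of the fast Hamiltonian matrix on it. We prove that
$$\sup_{\mathbf P\in\mathcal A(\lambda,r)}\ \limsup_{\epsilon\to0}\ \epsilon\log\inf_{N\ge0}\Delta(u^N)=-2\lambda\min\{r,1\}. \tag{2}$$
A simple change to the construction improves the exponent to $2\lambda r$. We then show that $2\lambda r$ is a worst-case barrier for every method that recombines the terms of the expansion with weights independent of time.

For fixed $N$, it is known from the direct scheme of Belokopytov and Dmitriev that the error of the upper bound is in fact $O(\epsilon^{2N+2})$; see [3], [4]. Exponentially small remainders for analytic data are known for slow manifolds [5], [6], for outer series [7], and for the layer expansions of reaction-diffusion systems [8]. A version for Gevrey data appears in [9]. These estimates have the form $e^{-c/\epsilon}$, or its Gevrey analogue, and do not identify the best $c$. Precise constants are known in the presence of special structure, notably for self-adjoint adiabatic problems [10], [11]. We know of no earlier result that gives the sharp constant for the outer and layer expansions of a general system, where the fast matrix may be non-normal and its eigenvalues may cross. Nor do we know of a lower bound on the gap that covers all resummations.

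The upper estimate rests on two devices. For the outer terms, we replace Nagumo's inequality [12], which loses a factor $e$ at each order, by a weighted $L^2$ inequality that does not. For the layer terms, we freeze the coefficients after a fast time $T$, apply Cauchy's estimate in $\epsilon$, and sum the differences over $T$. The required dichotomy estimate is of the classical kind in [13].

The lower estimates come from three examples, each with one slow state, one fast state and one control. The main example has a forcing term in resonance with the fast dynamics, an idea used by Neishtadt for oscillatory systems (see [14] and [6, Sec. 1.3]). We detect the resonance with a functional that annihilates a Müntz system, as in [15].

Section II states the primal and dual problems, and Section III contains the main results. Section IV constructs and estimates the expansions. Section V proves the upper estimates, and Section VI gives the examples that prove the lower estimates.

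## II. The primal and dual problems

Let $\hat z=(\hat z_1,\hat z_2)\in\mathbb R^m\times\mathbb R^n$ and $I^\epsilon=\operatorname{diag}(I_m,\epsilon I_n)$, where $0<\epsilon\le\epsilon^*$. The primal problem $\mathbf P$ is to minimise
$$J_{\mathbf P}=\frac12\int_0^1\big(\hat z^TQ\hat z+\hat u^TR\hat u\big)\,dt+\frac12\hat z(1)^T\pi\hat z(1)$$
over $\hat u\in L^2$, subject to $I^\epsilon\dot{\hat z}=A\hat z+b\hat u$ and $\hat z(0)=z_0$. Put $S=bR^{-1}b^T$, partition all matrices in the same way as $\hat z$, and let
$$\pi=\begin{bmatrix}\pi_{11}&\epsilon\pi_{12}\\ \epsilon\pi_{12}^T&\epsilon\pi_{22}\end{bmatrix},\qquad G(t)=\begin{bmatrix}A_{22}&-S_{22}\\-Q_{22}&-A_{22}^T\end{bmatrix}.$$
We assume the following throughout.

- **(a)** The matrices $A,b,Q,R$ are smooth on $[0,1]$. They, the vector $z_0$ and the blocks $\pi_{ij}$ do not depend on $\epsilon$.
- **(b)** The matrices $Q$, $R$, $\pi$ and $-(A_{22}+A_{22}^T)$ are symmetric and positive definite.
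- **(c)** $G(t)$ has no imaginary eigenvalue for $t\in[0,1]$. The map $(z_2,\chi_2)\mapsto z_2$ is a bijection from the stable subspace of $G(0)$ onto $\mathbb R^n$. The map $(z_2,\chi_2)\mapsto\chi_2-\pi_{22}z_2$ is a bijection from the unstable subspace of $G(1)$ onto $\mathbb R^n$.

These are the assumptions of [1] for data independent of $\epsilon$, with (c) written without coordinates.

For $\lambda,r>0$, we say that $\mathbf P\in\mathcal A(\lambda,r)$ if two further conditions hold on $\Omega_r=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<r\}$.

- **(d)** $A,b,Q,R^{-1}$ extend holomorphically to $\Omega_r$.
- **(e)** For $t\in\Omega_r$, every eigenvalue $\mu$ of $G(t)$ satisfies $|\operatorname{Re}\mu|\ge\lambda$.

Every problem with real-analytic coefficients satisfying (a)–(c) lies in some $\mathcal A(\lambda,r)$.

The optimal control is $u=-R^{-1}b^T\chi$, where
$$I^\epsilon\dot z=Az-S\chi,\qquad I^\epsilon\dot\chi=-Qz-A^T\chi,\qquad \mathcal B_\epsilon(z,\chi)=(z_0,0), \tag{3}$$
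and $\mathcal B_\epsilon(z,\chi)=\big(z(0),\ \chi(1)-(I^\epsilon)^{-1}\pi z(1)\big)$. Note that $(I^\epsilon)^{-1}\pi$ is affine in $\epsilon$.

The dual problem $\mathbf D$ of [1] is to maximise
$$J_{\mathbf D}=-\frac12\int_0^1\big(\hat\rho^TQ^{-1}\hat\rho+\hat\gamma^TS\hat\gamma\big)\,dt-\hat\gamma(0)^TI^\epsilon z_0-\frac12\big|I^\epsilon\hat\gamma(1)\big|^2_{\pi^{-1}}$$
subject to $I^\epsilon\dot{\hat\gamma}=-A^T\hat\gamma+\hat\rho$. Here $|v|_M^2=v^TMv$, and $\|\cdot\|_M$ denotes the corresponding $L^2$ norm. Integrating the derivative of $\hat\gamma^TI^\epsilon\hat z$ gives, for all feasible pairs, an identity of Prager–Synge type:
$$J_{\mathbf P}-J_{\mathbf D}=\tfrac12\|\hat z-Q^{-1}\hat\rho\|_Q^2+\tfrac12\|\hat u-R^{-1}b^T\hat\gamma\|_R^2+\tfrac12\big|\hat z(1)+\pi^{-1}I^\epsilon\hat\gamma(1)\big|_\pi^2 . \tag{4}$$
The right-hand side vanishes at $(z,u)$ and $(\gamma,\rho)=(-\chi,Qz)$. Both problems therefore have the same value $V$, and
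$$J_{\mathbf P}-V\ge\tfrac12\|\hat u-u\|_R^2,\qquad V-J_{\mathbf D}\ge\tfrac12\|z-Q^{-1}\hat\rho\|_Q^2. \tag{5}$$

Given a control $\hat u$ with state $\hat z$, the construction of [1] takes $\hat\rho=Q\hat z$ and $I^\epsilon\hat\gamma(1)=-\pi\hat z(1)$. We write $U(\hat u)$ and $L(\hat u)$ for the resulting values of $J_{\mathbf P}$ and $J_{\mathbf D}$. By (4),
$$\Delta(\hat u):=U(\hat u)-L(\hat u)=\tfrac12\|\hat u-R^{-1}b^T\hat\gamma\|_R^2 . \tag{6}$$

The letters $C$ and $c$ denote positive constants. They may depend on the problem and on fixed auxiliary parameters, but never on $\epsilon$ or on the order of a term.

## III. Main results

Theorem III.1 gives the upper estimates. Theorem III.2 shows that truncation can do no better, and Theorem III.3 shows the same for resummation.

Two controls appear, both defined in Section IV. The control $u^N$ is the truncated expansion used in [1]. The *refitted* control $\tilde u^N$ uses the same formal solutions. Its amplitudes come from one linear system of size $2(m+n)$, solved at the given $\epsilon$ instead of order by order.

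**Theorem III.1.** *Let $\mathbf P\in\mathcal A(\lambda,r)$.*

*(a) For each $0<\kappa<\lambda\min\{r,1\}$ there is a constant $C$ such that*
$$\Delta(u^N)\le C\Big[(N+1)!\,(\epsilon/\kappa)^{N+1}\Big]^2\qquad\text{for all }N\ge0,\ \epsilon\in(0,\epsilon^*].$$
*In particular, $\Delta(u^N)\le C\epsilon^{-1}e^{-2\kappa/\epsilon}$ when $N+1=\lfloor\kappa/\epsilon\rfloor$.*

*(b) For each $0<\kappa<\lambda r$ and all sufficiently small $\epsilon$, the control $\tilde u^N$ with $N+1=\lfloor\kappa/\epsilon\rfloor$ is well defined, and $\Delta(\tilde u^N)\le C\epsilon^{-1}e^{-2\kappa/\epsilon}$.*

We call a problem *scalar* if $m=n=1$ and there is one control.

**Theorem III.2.** *Let $\lambda,r>0$.*

*(a) There is a scalar problem in $\mathcal A(\lambda,r)$ such that, for all $N\ge0$ and $\epsilon\in(0,\epsilon^*]$, both $U(u^N)-V$ and $V-L(u^N)$ are at least*
$$\frac{c}{(N+1)^3}\Big[(N+1)!\,\Big(\frac{\epsilon}{\lambda r}\Big)^{N+1}\Big]^2\ \ge\ c'\epsilon^4e^{-2\lambda r/\epsilon}.$$

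*(b) There is a scalar problem in $\mathcal A(\lambda,r)$ with constant coefficients such that, for all $N$ and $\epsilon$,*
$$\Delta(u^N)=\frac{\epsilon}{2\lambda}\,e^{-2\lambda/\epsilon}\big(1-e^{-\lambda/\epsilon}\big).$$

Theorems III.1(a) and III.2 together give (2). Theorem III.2(a) also shows that the order $\epsilon^{2N+2}$ is exact for every $N$. In that example, for each fixed $\epsilon$, the upper bound tends to $+\infty$ and the lower bound to $-\infty$ as $N\to\infty$.

A divergent series can often be resummed, so we allow much more than truncation. For a scalar problem and a given $\epsilon$, define closed subspaces $\mathcal E_0\subset\mathcal E_1\subset\cdots$ of $L^2(0,1)$ as follows.

- Take all outer and layer terms, of all orders, of all formal solutions of the differential equations in (3). The space $\mathcal E_0$ is the closed span of their $z_2$ and $\chi_2$ components and of the controls $-R^{-1}b^T\chi$ that they generate.
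- Take all solutions, with any initial values, of the state equation with $\hat u\in\mathcal E_s$ and of the dual equation with $\hat\rho_2\in\mathcal E_s$. The space $\mathcal E_{s+1}$ is the closed span of $\mathcal E_s$ and their fast components.

Thus $\mathcal E_0$ contains $u^N$, $\tilde u^N$, and every $L^2$ limit of linear combinations of the terms, such as a Galerkin combination or a Borel sum converging in $L^2$. The weights must not depend on $t$, but they may depend on $\epsilon$ and on the problem in any way. The space $\mathcal E_s$ also allows $s$ rounds of integration of the full dynamics.

Let $e_s(\epsilon)$ be the smaller of the two numbers
$$\inf\{J_{\mathbf P}-V:\ \hat u\in\mathcal E_s\},\qquad \inf\{V-J_{\mathbf D}:\ (Q^{-1}\hat\rho)_2\in\mathcal E_s\},$$
where the infima are over feasible pairs. In particular, both $U(\hat u)-V$ and $V-L(\hat u)$ are at least $e_{s+1}(\epsilon)$ for every $\hat u\in\mathcal E_s$.

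**Theorem III.3.** *(a) For the problem in Theorem III.2(a), let $\epsilon_J=\lambda/J^2$ for integers $J$, and let $s_J\ge0$ be integers with $s_J\epsilon_J\to0$. Then*
$$\liminf_{J\to\infty}\ \epsilon_J\log e_{s_J}(\epsilon_J)\ge-2\lambda r .$$

*(b) Let $\omega\ge0$ satisfy $\omega(\epsilon)=O(\epsilon^p)$ as $\epsilon\to0$, for every $p$. There is a scalar problem satisfying assumptions (a)–(c) such that, for each fixed $s$, we have $e_s(\epsilon)\ge\omega(\epsilon)$ for all sufficiently small $\epsilon$.*

Part (a) shows that the exponent in Theorem III.1(b) is optimal among all these methods. Part (b) shows that, under the smoothness assumptions of [1], they guarantee no rate beyond "faster than every power".

*Remark 1.* These are limits on bounds built from the expansion, not on all algorithms. Part (a) concerns a sequence of values of $\epsilon$, which suffices to rule out a better exponent. The examples satisfy all the assumptions of [1].

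## IV. Construction and estimation of the expansions

### A. Formal solutions

With $x=(z_1,\chi_1)$ and $y=(z_2,\chi_2)$, the differential equations in (3) take the form
$$\dot x=F_{11}x+F_{12}y,\qquad \epsilon\dot y=F_{21}x+Gy. \tag{7}$$
They have three kinds of formal solutions.

*Outer solutions.* These are series $\sum_k\epsilon^k(x_k(t),y_k(t))$. Put $K=F_{12}G^{-1}$, $F_0=F_{11}-KF_{21}$ and $y_{-1}=0$. The terms satisfy
$$\dot x_k=F_0x_k+K\dot y_{k-1},\qquad y_k=G^{-1}(\dot y_{k-1}-F_{21}x_k). \tag{8}$$
An outer solution is determined by the series $x(t_1)$ at any one point $t_1$. We take the $2m$ solutions given by $x(0)=I_{2m}$.

*Initial layers.* Put $\tau=t/\epsilon$, $x=\epsilon X(\tau)$, $y=Y(\tau)$ and $W=(X,Y)$. Then
$$W'=\mathcal F(\epsilon\tau,\epsilon)W,\qquad \mathcal F(t,\epsilon)=\begin{bmatrix}\epsilon F_{11}(t)&F_{12}(t)\\ \epsilon F_{21}(t)&G(t)\end{bmatrix}.$$
Write $\sum_j\epsilon^j\mathcal F_j(\tau)$ for the Taylor series of $\mathcal F(\epsilon\tau,\epsilon)$, and $\beta W$ for the $z_2$ component of $W$. We take the $n$ solutions $\sum_k\epsilon^kW_k$ whose terms decay exponentially and satisfy
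$$W_k'=\sum_{j=0}^k\mathcal F_jW_{k-j},\qquad \beta W_0(0)=I_n,\qquad \beta W_k(0)=0\quad(k\ge1). \tag{9}$$
The stable subspace of $\mathcal F(0,0)$ consists of the vectors $(K(0)Y,Y)$ with $Y$ in the stable subspace of $G(0)$. By (c), $\beta$ is bijective on this subspace, so the $W_k$ are unique.

*Final layers.* These $n$ solutions are defined in the same way, with $\sigma=(1-t)/\epsilon$, the matrix $-\mathcal F(1-\epsilon\sigma,\epsilon)$, and $\beta W=\chi_2-\pi_{22}z_2$. All estimates for initial layers apply to them with the same proofs.

Let $Z$ be the matrix of these $2(m+n)$ formal solutions. Let $Z^N$ be the function obtained by keeping the terms $x_k,y_k,W_k$ with $k\le N$. Apply $\mathcal B_\epsilon$ to $Z$ and discard each layer at the opposite end of the interval. This gives a formal matrix $B=\sum_k\epsilon^kB_k$, whose partial sums we denote by $B^N$.

The matrix $B_0$ is invertible. To see this, take a vector in its kernel. Its leading outer part solves (7) with $\epsilon=0$, $z_1(0)=0$ and $\chi_1(1)=\pi_{11}z_1(1)$. Along this solution $(z_1^T\chi_1)^{\cdot}=-z^TQz-\chi^TS\chi$. Integration gives $z=0$, hence $x(1)=0$, so the outer part vanishes. The normalisation of the layers then forces their amplitudes to vanish.

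Put $\alpha=\sum_j\epsilon^j\alpha_j=B^{-1}(z_0,0)$. The product $Z\alpha$ is the unique expansion of [2], recalled in [1, Theorem IV.1]. Its truncation and the resulting control are
$$(z^N,\chi^N)=\sum_{j=0}^N\epsilon^jZ^{N-j}\alpha_j,\qquad u^N=-R^{-1}b^T\chi^N. \tag{10}$$
When $\mathcal B_\epsilon Z^N$ is invertible, the refitted control is defined by
$$(\tilde z^N,\tilde\chi^N)=Z^N(\mathcal B_\epsilon Z^N)^{-1}(z_0,0),\qquad \tilde u^N=-R^{-1}b^T\tilde\chi^N. \tag{11}$$

From here to the end of Section V, we assume that $\mathbf P\in\mathcal A(\lambda,r)$ and $0<\kappa<\lambda r$. We say that a series $\sum_k\epsilon^kH_k$ has *type $\kappa$* if $|H_k|\le Ck!\,\kappa^{-k}$. We use the elementary bound
$$\sum_{j=1}^{k-1}\binom kj^{-1}\le\frac4k. \tag{12}$$
It shows that a product of series of type $\kappa$ has type $\kappa$. The same holds for the inverse of such a series with invertible leading term. Indeed, if $H_k$ are the terms of the inverse, then $g_k=|H_k|\kappa^k/k!$ satisfies $g_k\le C+Ck^{-1}\max_{j<k}g_j$, and so is bounded.

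### B. The outer terms

**Lemma IV.1.** *Let $D=\{|t-t_0|<r_1\}$ and $d(t)=r_1-|t-t_0|$. Let $M$ be a $C^1$ function on $\bar D$ whose values are invertible matrices. There is a constant $C$ such that, for all $k\ge1$ and all $v$ holomorphic near $\bar D$,*
$$\|d^kM\dot v\|\le(k+C)\,\|d^{k-1}Mv\|,$$
*where $\|\cdot\|$ is the norm of $L^2(D)$.*

*Proof.* Let $w=d^kM$ and $g=wv$. The function $g$ is Lipschitz and vanishes on $\partial D$. Extending it by zero and applying Plancherel's theorem gives $\|\partial g\|=\|\bar\partial g\|$. Since $v$ is holomorphic, $\bar\partial g=(\bar\partial w)v$ and $w\dot v=\partial g-(\partial w)v$. Hence
$$\|w\dot v\|\le\|(\bar\partial w)v\|+\|(\partial w)v\|.$$
We have $|\partial d|=|\bar\partial d|=\frac12$ almost everywhere, so each term on the right is at most $(\frac k2+C)\|d^{k-1}Mv\|$. ∎

**Lemma IV.2.** *The outer terms satisfy $|x_k|+|y_k|+|\dot y_k|\le Ck!\,\kappa^{-k}$ on $[0,1]$.*

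*Proof.* Choose $\lambda_1<\lambda$, $r_1<r$ and $\eta>0$ with $\kappa<\lambda_1(r_1-2\eta)$. Fix $t_0\in[0,1]$, and let $D$ and $d$ be as in Lemma IV.1.

By (e), the spectral radius of $G^{-1}$ is at most $1/\lambda$ on $\bar D$. Cauchy's formula and compactness give an integer $j_0\ge1$ with $|G^{-j_0}|\le\lambda_1^{-j_0}$ on $\bar D$. Define a smooth, positive definite Hermitian matrix $M(t)$ by
$$|Mv|^2=\sum_{j=0}^{j_0-1}\lambda_1^{2j}|G^{-j}v|^2 .$$
Shifting the index in this sum shows that $|MG^{-1}v|\le\lambda_1^{-1}|Mv|$.

Consider first the solution of (8) normalised by $x_0(t_0)=I$ and $x_k(t_0)=K(t_0)y_{k-1}(t_0)$ for $k\ge1$. For $k\ge1$, the function $v_k=x_k-Ky_{k-1}$ satisfies
$$\dot v_k=F_0v_k+(F_0K-\dot K)y_{k-1},\qquad v_k(t_0)=0.$$
By Parseval's identity, integration from $t_0$ acts on holomorphic functions with norm at most $r_1$ in the $L^2$ norm of each circle $|t-t_0|=\text{const}$ in $D$. The weight $d$ is constant on these circles. Variation of parameters therefore gives $\|d^kx_k\|\le C\|d^ky_{k-1}\|$.

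Put $\nu_k=\|d^kMy_k\|$. By (8) and Lemma IV.1,
$$\nu_k\le\lambda_1^{-1}\|d^kM\dot y_{k-1}\|+C\|d^kx_k\|\le\lambda_1^{-1}(k+C)\,\nu_{k-1}.$$
Hence $\nu_k+\|d^kx_k\|\le C(k+1)^Ck!\,\lambda_1^{-k}$. On $|t-t_0|\le2\eta$ we have $d\ge r_1-2\eta$. Interior estimates for holomorphic functions now give the asserted bound, for this solution, on $|t-t_0|\le\eta$.

Cover $[0,1]$ by finitely many overlapping intervals of this kind. Two of the outer solution matrices differ by a constant formal right factor. This factor is the quotient of their $x$ components at any common point, and the leading terms of those components are invertible. Type $\kappa$ is preserved by products and inverses. The bound therefore passes from one interval to the next for the solution with $x(0)=I$. ∎

### C. The layer terms

Fix $r_1<r$ and $0<\eta<\lambda/3$ such that $\kappa<\lambda_1r_1$, where now $\lambda_1=\lambda-3\eta$. If $\kappa<\lambda\min\{r,1\}$, we also choose $r_1\le1$.

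A *weight* is a Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\eta\le\psi'\le\lambda-\eta$. For continuous $W$, put $\|W\|_\psi=\sup e^{\psi}|W|$.

**Lemma IV.3.** *There are constants $\delta,C>0$ with the following property. Let $\theta:[0,\infty)\to\{|t|\le r_1\}$ be $\delta$-Lipschitz with $\theta(0)=0$. Let $\epsilon\in\mathbb C$ satisfy $|\epsilon|\le\delta$, and let $\psi$ be a weight. If $\|h\|_\psi<\infty$ and $w\in\mathbb C^n$, then the problem*
$$W'-\mathcal F(\theta(\tau),\epsilon)W=h,\qquad\beta W(0)=w \tag{13}$$
*has a unique solution with $\|W\|_\psi<\infty$, and $\|W\|_\psi\le C(\|h\|_\psi+|w|)$.*

*Proof.* For $|t|\le r_1$, let $\Pi(t)$ be the spectral projector of $\mathcal F(t,0)$ for the eigenvalues with real part at most $-\lambda$. The other eigenvalues are zero or have real part at least $\lambda$. Put
$$\Gamma(t,\xi)=\begin{cases}e^{\xi\mathcal F(t,0)}\Pi(t),&\xi>0,\\-e^{\xi\mathcal F(t,0)}(I-\Pi(t)),&\xi<0.\end{cases}$$
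Contour integration and compactness bound $|\Gamma|$ by $Ce^{-(\lambda-\eta/2)\xi}$ for $\xi>0$, and by $Ce^{\eta|\xi|/2}$ for $\xi<0$. Consequently
$$e^{\psi(\tau)-\psi(\xi)}|\Gamma(t,\tau-\xi)|\le Ce^{-\eta|\tau-\xi|/2}.$$

Define
$$\tilde W(\tau)=\int_0^\infty\Gamma(\theta(\xi),\tau-\xi)h(\xi)\,d\xi+e^{\tau\mathcal F(0,0)}w_0,$$
where $w_0$ in the range of $\Pi(0)$ is determined by $\beta\tilde W(0)=w$. Then $\|\tilde W\|_\psi+\|\tilde W'\|_\psi\le C(\|h\|_\psi+|w|)$. Moreover,
$$|\mathcal F(\theta(\tau),\epsilon)-\mathcal F(\theta(\xi),0)|\le C\delta(1+|\tau-\xi|).$$
Thus $\tilde W$ satisfies the differential equation in (13) up to an error of norm at most $C\delta(\|h\|_\psi+|w|)$.

Regard the left-hand side of (13) as an operator on the space with norm $\|W\|_\psi+\|W'\|_\psi$. For small $\delta$, a Neumann series gives it a right inverse of norm at most $C$. The same is true with $(\vartheta\theta,\vartheta\epsilon)$ in place of $(\theta,\epsilon)$, for $0\le\vartheta\le1$, and these operators depend continuously on $\vartheta$ in norm.

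At $\vartheta=0$ the operator is injective, because $\beta$ is injective on the stable subspace. Whenever one of the operators is bijective, its inverse has norm at most $C$. Bijectivity therefore propagates in steps of fixed length to $\vartheta=1$. ∎

Fix an integer $T_0\ge\max\{1,r_1/\delta\}$, and put
$$\Psi_k(\tau)=r_1^{-k}\sup_{\xi\ge\tau}\,(\xi+T_0)^ke^{-\lambda_1\xi}.$$
Since $\xi^ke^{-\lambda_1\xi}\le k!\,\lambda_1^{-k}$ for $\xi\ge0$, we have
$$\Psi_k\le Ck!\,(\lambda_1r_1)^{-k},\qquad \Big(\frac{\tau+T_0}{r_1}\Big)^j\Psi_k(\tau)\le\Psi_{k+j}(\tau). \tag{14}$$

**Lemma IV.4.** *The layer terms satisfy $|W_k(\tau)|\le C\Psi_k(\tau)$ for all $k\ge0$ and $\tau\ge0$.*

*Proof.* Let $T\ge T_0$ be an integer and let $|\epsilon|\le r_1/T$. Let $W^T(\tau,\epsilon)$ solve (13) with $\theta_T(\tau)=\epsilon\min\{\tau,T\}$, $h=0$ and $w=I_n$, column by column. The operator in (13) depends holomorphically on $\epsilon$, and hence so does $W^T$. The weight $(\lambda-\eta)\tau$ gives $|W^T|\le Ce^{-(\lambda-\eta)\tau}$.

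For $|\epsilon|\le r_1/(T+1)$, the difference $W^{T+1}-W^T$ solves (13) with $\theta_T$, $w=0$ and
$$h=[\mathcal F(\theta_{T+1},\epsilon)-\mathcal F(\theta_T,\epsilon)]\,W^{T+1}.$$
This function vanishes for $\tau\le T$. Take the weight $\psi$ with slope $\eta$ on $[0,T]$ and slope $\lambda-\eta$ afterwards. Then $\|h\|_\psi\le Ce^{-(\lambda-2\eta)T}$, and Lemma IV.3 gives
$$|W^{T+1}-W^T|\le Ce^{-(\lambda-2\eta)\max\{\tau,T\}}.$$

Let $W_k^T$ be the Taylor coefficients of $W^T$ in $\epsilon$. By Cauchy's estimate,
$$|W_k^{T+1}-W_k^T|\le C\Big(\frac{T+1}{r_1}\Big)^ke^{-(\lambda-2\eta)\max\{\tau,T\}}\le Ce^{-\eta T}\Psi_k(\tau).$$
In the same way, $|W_k^{T_0}|\le C\Psi_k$. Summing over $T$, we see that $W_k^T$ converges uniformly to a function bounded by $C\Psi_k$.

The $W_k^T$ satisfy (9) on $[0,T]$. Their limits therefore satisfy (9) everywhere and decay exponentially. By uniqueness, the limits are the $W_k$. ∎

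## V. Proof of the upper estimates

Write $E_N=(N+1)!\,(\epsilon/\kappa)^{N+1}$. The *residual* of a function is the supremum over $[0,1]$ of its defect in the differential equations in (3).

**Lemma V.1.** *Suppose that $(\tilde z,\tilde\chi)$ has residual at most $\delta_0$ and that $|\mathcal B_\epsilon(\tilde z,\tilde\chi)-(z_0,0)|\le\delta_0$. Then $\hat u=-R^{-1}b^T\tilde\chi$ satisfies $\Delta(\hat u)\le C\delta_0^2$.*

*Proof.* Suppose that $I^\epsilon\dot v=Av+h$. Assumption (b) gives
$$\tfrac\epsilon2\tfrac{d}{dt}|v_2|^2\le-c|v_2|^2+C(|v_1|+|h|)|v_2|,$$
so $|v_2(t)|\le|v_2(0)|+C\sup_{[0,t]}(|v_1|+|h|)$. Gronwall's inequality for $v_1$ then yields $\sup|v|\le C(|v(0)|+\sup|h|)$, uniformly in $\epsilon$. The same estimate holds backwards in time for the dual equation.

Applying it to $\hat z-\tilde z$ gives $|\hat z-\tilde z|\le C\delta_0$. Applying it next to $\hat\gamma+\tilde\chi$ gives $|\hat\gamma+\tilde\chi|\le C\delta_0$. The claim follows from (6). ∎

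**Lemma V.2.** *The series $B$ has type $\kappa$. For all $N\ge0$ and $\epsilon\in(0,\epsilon^*]$, the residual of $Z^N$ is at most $CE_N$, and*
$$|\mathcal B_\epsilon Z^N-B^N|\le CE_N+C(N+1)e^{-\lambda_1/\epsilon}. \tag{15}$$
*If $r_1\le1$, the last term can be omitted.*

*Proof.* The first claim follows from Lemmas IV.2 and IV.4 and from (14). The defect of the outer columns is $\epsilon^{N+1}\dot y_N$, which is at most $CE_N$.

For the layers, fix $r_2\in(r_1,r)$ and put $q=q(\tau)=\epsilon(\tau+T_0)/r_1$. Cauchy's estimate on the disc of radius $r_2/(\tau+T_0)$ in the parameter gives $|\epsilon^j\mathcal F_j(\tau)|\le C(r_1/r_2)^jq^j$. It follows that, for $0\le\tau\le1/\epsilon$ and $i\ge0$,
$$\Big|\mathcal F(\epsilon\tau,\epsilon)-\sum_{j\le i}\epsilon^j\mathcal F_j(\tau)\Big|\le Cq^{i+1}.$$
For $q\le1$ this is obtained by summing the tail of the series. For $q>1$ we bound the two terms separately, using that $\mathcal F$ is bounded for $t\in[0,1]$.

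By (9), the defect of a truncated layer is
$$-\sum_{k\le N}\epsilon^k\Big[\mathcal F(\epsilon\tau,\epsilon)-\sum_{j\le N-k}\epsilon^j\mathcal F_j\Big]W_k .$$
By Lemma IV.4 and (14), its norm is at most
$$C\sum_{k\le N}\epsilon^kq^{N+1-k}\Psi_k(\tau)\le C(N+1)\epsilon^{N+1}\Psi_{N+1}(\tau)\le CE_N.$$
The last step uses $\kappa<\lambda_1r_1$ to absorb the factor $N+1$.

The difference in (15) has two sources. The first is a term of order $\epsilon^{N+1}$, which arises from $x=\epsilon X$ and from $\epsilon\pi_{12}$. It is at most $CE_N$. The second is the value of each layer at the opposite end of the interval, which is at most
$$C\sum_{k\le N}\ \sup_{\xi\ge1/\epsilon}q(\xi)^ke^{-\lambda_1\xi}.$$
In general $q^k\le1+q^{N+1}$, which gives (15). If $r_1\le1$, then $q(\xi)\ge1$ for $\xi\ge1/\epsilon$. In that case $q^k\le q^{N+1}$, and the sum is at most $CE_N$. ∎

### A. Proof of Theorem III.1(a)

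Here $r_1\le1$. The series $\alpha=B^{-1}(z_0,0)$ has type $\kappa$, and $\sum_{j\le N}\epsilon^jB^{N-j}\alpha_j=(z_0,0)$ exactly. By (10), Lemma V.2 and (12), both the residual and the boundary defect of $(z^N,\chi^N)$ are at most
$$C\sum_{j\le N}\epsilon^j|\alpha_j|E_{N-j}\le C(\epsilon/\kappa)^{N+1}\sum_{j\le N}j!\,(N+1-j)!\le CE_N .$$
Lemma V.1 gives $\Delta(u^N)\le CE_N^2$. If $N+1=\lfloor\kappa/\epsilon\rfloor$, Stirling's formula gives
$$E_N\le C\epsilon^{-1/2}e^{-\kappa/\epsilon}, \tag{16}$$
which proves the last assertion. ∎

### B. Proof of Theorem III.1(b)

Let $N+1=\lfloor\kappa/\epsilon\rfloor$. The numbers $k!\,(\epsilon/\kappa)^k$ are non-increasing for $k\le N$. Hence
$$|B^N-B_0|\le C\epsilon+CN\epsilon^2=O(\epsilon).$$
By (15) and (16), $\mathcal B_\epsilon Z^N\to B_0$ as $\epsilon\to0$. For small $\epsilon$ this matrix therefore has a uniformly bounded inverse.

The function (11) then satisfies the boundary conditions exactly and has residual at most $CE_N$. Lemma V.1 and (16) complete the proof. ∎

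## VI. Examples and proofs of the lower estimates

All three examples belong to one family. Let $a=\lambda/2$, let $f$ be smooth with $0\le f\le1$ on $[0,1]$, and let $p>0$. Consider
$$\dot z_1=0,\qquad\epsilon\dot z_2=a(fz_1-z_2+u),\qquad z(0)=(1,\zeta),$$
$$Q=\begin{bmatrix}1&-f\\-f&3\end{bmatrix},\qquad R=1,\qquad\pi=\operatorname{diag}(1,\epsilon p/a).$$
Then $Q\ge\frac12I$, and
$$G=\begin{bmatrix}-a&-a^2\\-3&a\end{bmatrix}$$
has eigenvalues $-\lambda$ and $\lambda$, with eigenvectors $(1,1/a)$ and $(1,-3/a)$. Assumptions (a)–(c) and (e) therefore hold. The fast part of (3) is
$$\epsilon\dot z_2=a(fz_1-z_2)-a^2\chi_2,\qquad\epsilon\dot\chi_2=fz_1-3z_2+a\chi_2,\qquad \chi_2(1)=\frac pa z_2(1),$$
with $u=-a\chi_2$.

In every outer solution $z_1$ is constant in $t$, and
$$z_2=a\chi_2=\frac{z_1}2\sum_k(-\epsilon/\lambda)^kf^{(k)}.$$
In every layer $z_1=0$, and the fast components are multiples of $e^{-\lambda\tau}$ or $e^{-\lambda\sigma}$. The spaces of Section III are therefore as follows.

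- $\mathcal E_0$ is the closed span of $e^{\pm\lambda t/\epsilon}$ and all the derivatives $f^{(k)}$, $k\ge0$.
- $\mathcal E_{s+1}$ is the closed span of $\mathcal E_s$ and the solutions of $\epsilon\dot y=\pm ay+g$ with $g\in\mathcal E_s$.

For $\mu>0$, define
$$\mathcal K_\mu g(t)=\frac\mu\epsilon\int_0^te^{-\mu(t-\xi)/\epsilon}g(\xi)\,d\xi .$$
When $\zeta=0$ and $p=1$, substitution shows that the exact solution is
$$z_2=\tfrac12\mathcal K_\lambda f,\qquad\chi_2=z_2/a,\qquad u=-z_2 . \tag{17}$$
In this case (5) gives
$$e_s(\epsilon)\ge\tfrac14\operatorname{dist}(z_2,\mathcal E_s)^2 . \tag{18}$$

We shall remove unwanted exponentials with a difference operator. Let $(\Theta g)(t)=g(t+\epsilon)$, and put
$$q_s(w)=(w-e^{\lambda})(w-e^{a})^s(w-e^{-a})^s,$$
$$\mathcal V_s=\operatorname{span}\{e^{\lambda t/\epsilon},\ t^ie^{\pm at/\epsilon}:0\le i<s\}.$$
The operator $q_s(\Theta)$ annihilates $\mathcal V_s$. Since $a\ne\lambda$, there are constants depending only on $\lambda$ such that
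$$|q_s(e^{-\lambda})|\ge c^{s+1},\qquad\sum|\text{coefficients of }q_s|\le C^{s+1}. \tag{19}$$

### A. Example 1: analytic coefficients

Take $\zeta=0$, $p=1$ and
$$f(t)=c_0\sum_{j\ge1}e^{-j^2(t+r)},$$
where $c_0$ is chosen so that $f(0)=1$. This function is holomorphic for $\operatorname{Re}t>-r$, so the problem lies in $\mathcal A(\lambda,r)$.

*Proof of Theorem III.2(a).* The outer solution already satisfies the terminal condition for $\chi_2$, so the fast variables have no final layer. Hence
$$-u^N=z_2^N=\frac12\sum_{k\le N}(-\epsilon/\lambda)^k\big(f^{(k)}(t)-f^{(k)}(0)e^{-\lambda t/\epsilon}\big).$$
Put $\nu=N+1$ and $g=\frac12(-\epsilon/\lambda)^\nu f^{(\nu)}$, which is a positive function. The difference $v=z_2-z_2^N$ satisfies $v+(\epsilon/\lambda)\dot v=g$ and $v(0)=0$. If $\hat z$ is the state driven by $u^N$, we obtain
$$u^N-u=\mathcal K_\lambda g,\qquad\hat z_2-z_2=\mathcal K_a\mathcal K_\lambda g .$$

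For $g\ge0$ and $t_1<t_2$, Fubini's theorem gives
$$\int_0^{t_2}\mathcal K_\mu g\,dt\ge\big(1-e^{-\mu(t_2-t_1)/\epsilon}\big)\int_0^{t_1}g\,dt .$$
Apply this with $(t_1,t_2)=(\frac13,\frac23)$ and then with $(\frac23,1)$. By (5), both $U(u^N)-V$ and $V-L(u^N)$ are at least $c\big(\int_0^{1/3}g\,dt\big)^2$.

In the series for $g$, keep only the term $j=\lceil\sqrt{\nu/r}\,\rceil$. Then $j^2=(\nu/r)(1+\xi)$ with $0\le\xi\le C/\sqrt\nu$, and so
$$j^{2\nu}e^{-j^2r}\ge\Big(\frac{\nu}{er}\Big)^\nu e^{-\nu\xi^2/2}\ge c\,\nu^{-1/2}\,\nu!\,r^{-\nu}.$$
Also $\int_0^{1/3}e^{-j^2t}dt\ge c/\nu$. Therefore
$$\int_0^{1/3}g\,dt\ge c\,\nu^{-3/2}\,\nu!\,\Big(\frac{\epsilon}{\lambda r}\Big)^\nu,$$
which is the first bound. The second follows from $\nu^2x^\nu/\nu!\le(x+x^2)e^x$ with $x=\lambda r/\epsilon$. ∎

*Proof of Theorem III.3(a).* Let $\epsilon=\lambda/J^2$, and let $\mathcal M$ be the closed span of the functions $e^{-j^2t}$, $j\ge1$. Every $f^{(k)}$ lies in $\mathcal M$, and so does $e^{-\lambda t/\epsilon}=e^{-J^2t}$. The number $a/\epsilon=J^2/2$ is not a perfect square, so induction on $s$ gives
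$$\mathcal E_s\subset\mathcal M+\mathcal V_s .$$

For $j\ne J$, the function $\mathcal K_\lambda e^{-j^2t}$ lies in $\mathcal M$. The term $j=J$ is resonant, and $\mathcal K_\lambda e^{-J^2t}=J^2te^{-J^2t}$. By (17),
$$z_2-\tfrac12c_0J^2e^{-J^2r}\,te^{-J^2t}\in\mathcal M . \tag{20}$$
It remains to separate $te^{-J^2t}$ from $\mathcal M+\mathcal V_s$.

Fix $\delta\in(0,\frac12)$. There is a smooth function $\varphi\ge0$, supported in $[0,\delta]$, with
$$\int\varphi\,dt=1,\qquad|\varphi^{(k)}|\le C_\delta^{k+1}\,k!^{3/2}.$$
One may take the infinite convolution of normalised indicator functions of intervals with lengths proportional to $j^{-3/2}$ [16, Theorem 1.3.5]. Let
$$P(\mu)=\prod_{j\ge1}\Big(1-\frac{\mu}{j^2}\Big)=\sum_kp_k\mu^k .$$
Euler's product for the sine gives $|p_k|\le10^k/(2k+1)!$ and $|P'(J^2)|=1/(2J^2)$. The series $\Phi=\sum_kp_k\varphi^{(k)}$ therefore converges uniformly. Integration by parts gives
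$$\int_0^\delta\Phi(t)e^{-\mu t}dt=P(\mu)\int_0^\delta\varphi(t)e^{-\mu t}dt .$$
Setting $\mu=j^2$, and differentiating at $\mu=J^2$, we obtain
$$\int_0^\delta\Phi\,e^{-j^2t}dt=0\quad(j\ge1),\qquad\Big|\int_0^\delta\Phi\,te^{-J^2t}dt\Big|\ge\frac{e^{-\delta J^2}}{2J^2}. \tag{21}$$

Suppose that $(2s+1)\epsilon\le\frac12$, and define
$$\ell(g)=\int_0^\delta\Phi\cdot q_s(\Theta)g\,dt .$$
By (19), this functional on $L^2(0,1)$ has norm at most $C_\delta C^s$. It annihilates $\mathcal V_s$. It also annihilates $\mathcal M$, by (21), because each $e^{-j^2t}$ is an eigenfunction of $\Theta$.

The function $q_s(\Theta)(te^{-J^2t})$ equals $q_s(e^{-\lambda})\,te^{-J^2t}$ plus a multiple of $e^{-J^2t}$. Hence (19)–(21) give $|\ell(z_2)|\ge c^{s+1}e^{-(r+\delta)J^2}$. By (18),
$$e_s(\epsilon)\ge c_\delta\,c^{s}\,e^{-2\lambda(r+\delta)/\epsilon}.$$
Take $s=s_J$, let $J\to\infty$, and then let $\delta\to0$. ∎

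*Remark 2.* Completing the square shows that in this example $J_{\mathbf P}=1+\frac12\|\hat u+\hat z_2\|^2$. Thus $V(\epsilon)=1$ for every $\epsilon$. The bounds fail to close even though the value does not depend on $\epsilon$ at all.

### B. Example 2: constant coefficients

*Proof of Theorem III.2(b).* Take $f=0$, $\zeta=1$ and $p=2$. The expansion of the fast variables consists of one initial layer term, and $u^N=-e^{-\lambda t/\epsilon}$ for every $N$. Solving the state and dual equations gives
$$\hat z_2=e^{-\lambda t/\epsilon},\qquad-a\hat\gamma_2=e^{-\lambda t/\epsilon}+e^{-\lambda/\epsilon}e^{-a(1-t)/\epsilon}.$$
By (6),
$$\Delta(u^N)=\frac12e^{-2\lambda/\epsilon}\int_0^1e^{-\lambda(1-t)/\epsilon}dt,$$
which is the stated value. ∎

### C. Example 3: smooth coefficients

*Proof of Theorem III.3(b).* Take $\lambda=1$, $\zeta=0$ and $p=1$. For large $j$, put
$$w_j=\sup_{0<\epsilon\le2^{-j}}\frac{\sqrt{\omega(\epsilon)}}{\epsilon}.$$
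These numbers decay faster than every power of $2^{-j}$. Let $\Xi$ be smooth, with $0\le\Xi\le1$, supported in $[\frac14,4]$ and equal to $1$ on $[\frac12,2]$. Choose $j_0\ge4$ with $\sum_{j\ge j_0}w_j\le1$, and set
$$f(t)=\sum_{j\ge j_0}w_j\,\Xi\big(2^j(\tfrac12-t)\big).$$
This series converges together with all its derivatives. Its sum is supported in $[\frac14,\frac12]$ and satisfies $0\le f\le1$.

If $2^{-j-1}<\epsilon\le2^{-j}$ with $j\ge j_0$, then $f\ge w_j$ on $[\frac12-2\epsilon,\frac12-\epsilon]$. By (17),
$$z_2(\tfrac12)\ge c\,\sqrt{\omega(\epsilon)}/\epsilon. \tag{22}$$
Moreover, $z_2=0$ on $[0,\frac14]$, and $z_2=z_2(\frac12)e^{-\lambda(t-1/2)/\epsilon}$ on $[\frac12,1]$.

Let $\mathcal N_s$ be the set of $g\in L^2(0,1)$ with the following property. For some constant $g_0$, the function $g-g_0e^{-\lambda t/\epsilon}$ agrees with an element of $\mathcal V_s$ on $[0,\frac14]$, and with a possibly different element of $\mathcal V_s$ on $[\frac12,1]$. This is a closed subspace, and $\mathcal E_0\subset\mathcal N_0$. Solving $\epsilon\dot y=\pm ay+g$ multiplies $g_0$ by the same factor on both intervals. Hence $\mathcal E_s\subset\mathcal N_s$ for every $s$.

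For $(2s+2)\epsilon\le\frac14$, define
$$\ell_0(g)=\frac1\epsilon\int_0^\epsilon q_s(\Theta)g\,dt,\qquad\ell(g)=\ell_0\big(g(\cdot+\tfrac12)\big)-e^{-\lambda/(2\epsilon)}\ell_0(g).$$
The functional $\ell$ annihilates $\mathcal N_s$ and has norm at most $C^{s+1}\epsilon^{-1/2}$. On the other hand,
$$|\ell(z_2)|=z_2(\tfrac12)\,|q_s(e^{-\lambda})|\,\frac{1-e^{-\lambda}}{\lambda}.$$
By (18), (19) and (22), $e_s(\epsilon)\ge c^{s+1}\omega(\epsilon)/\epsilon$. For fixed $s$, this is at least $\omega(\epsilon)$ when $\epsilon$ is small. ∎

## VII. Conclusion

The bounds of [1] have arbitrarily high order, but at a given $\epsilon$ they need not be arbitrarily tight. On the analytic class $\mathcal A(\lambda,r)$, the worst-case exponent of the best truncation is exactly $2\lambda\min\{r,1\}$. Refitting the boundary conditions removes the error caused by the overlap of the two layers and gives the exponent $2\lambda r$. No recombination of the terms with time-independent weights improves this exponent on the whole class, even with $o(1/\epsilon)$ further integrations of the dynamics. For smooth coefficients, such recombinations guarantee nothing beyond decay faster than every power of $\epsilon$. These are worst-case statements, and we have not determined the best exponent for an individual problem in general.
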